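# Approximation to Analytic and $L^p$ Functions by Height-Augmented ReLU Networks: A Short Proof by Reflection

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li, Fan and Zeng gave four approximation theorems for ReLU networks with intra-layer links, three for analytic functions and one for $L^p$ functions. We derive all four from a single network construction. If a finite-dimensional function space is invariant under coordinate reflections, then two hidden layers compute the dyadic piecewise linear interpolant of any of its members exactly. This covers algebraic and trigonometric polynomials at once, with no approximate multiplication and no propagation of errors. The rates are retained, the width and height do not increase, and the depth drops to two.

**Keywords:** Deep Neural Network, Approximation Theory, Analytic Functions, $L^p$ Functions, Reflection.

## 1. Introduction

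Many approximation theorems for deep neural networks (NNs) are proved in two stages. The target is first replaced by a polynomial, and the polynomial is then emulated by a network. The first stage is classical. For the second, the relevant techniques are the following.

- *Product networks*: Yarotsky [2] approximates $x^2$ by sawtooth functions, obtains products by polarization, and composes the products. This scheme underlies the results on analytic functions in [3, 4, 5] and the recent work [6]. He, Li and Xu [7] identify the networks for $x^2$ and $xy$ with finite element interpolants, but still reach higher degrees by composition.
- *Height-augmented networks*: Li, Fan and Zeng [1] carry out this scheme in the three-dimensional (3D) architecture of [8]. Their four main results rest on sixteen auxiliary statements, with separate networks for squares, products, monomials, Hermite polynomials and trigonometric functions.
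- *Recursive constructions*: Després and Ancellin [9] generate univariate polynomials from a functional equation. Huybrechs [10] uses folding to approximate elementary functions, including the sine and cosine. Daubechies et al. [11] realize univariate refinement iterates exactly. Gantumur and Bolorkhuu [12] do so for affine refinement by folding the input and flipping the sign of the odd components.

In the product scheme every multiplication is inexact. Hence, for each basis, one must control the intermediate ranges, the accumulated errors and the coefficients. This leads to a question: *can one exact construction replace all of these estimates?* We show that it can. The idea of folding and unfolding is closest to [10, 12], and our scalar sign switch is, up to sign, the cone flip of [12, Lemma 3.1]. Our contributions are as follows.

- **One construction for all bases and dimensions.** Lemma 3.1 represents interpolants exactly in any reflection-invariant space. The network size does not depend on a basis or on coefficients.
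- **Short proofs of the four main results of [1].** Each follows by interpolating one polynomial; see Table 1. We also prove the polynomial approximation estimates, including those that [1] quotes.

Two printed expressions in [1] need correction: a sign in the height of Main Result 1, and the constant of Main Result 4 when $r=1$. We show below that both corrections are necessary. As in the theorems of [1], we bound width, depth and height, and claim nothing about the sparsity or magnitude of the weights.

| Target | Result | Width | Depth | Height | Error |
|---|---|---|---|---|---|
| Power series | Theorem 3.2 | $\mathcal O(N^d)$ | $2$ | $\mathcal O(N)$ | $2(1-\delta)^N$ |
| | [1], Main Result 1 | $\mathcal O(N^d)$ | $N-1$ | $\mathcal O(N)$ | same |
| Holomorphic in an ellipse | Theorem 3.3 | $\mathcal O(N^d)$ | $2$ | $\mathcal O(N)$ | $\mathcal O(\rho^{-N/\sqrt d})$ |
| | [1], Main Result 2 | $\mathcal O(N^d)$ | $N-1$ | $\mathcal O(N)$ | same |
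| Holomorphic in a strip | Theorem 3.4 | $N^d$ | $2$ | $\mathcal O(N)$ | $\mathcal O(e^{-B\sqrt N})$ |
| | [1], Main Result 3 | $\mathcal O(N^d)$ | $N+d-1$ | $\mathcal O(N\log N)$ | same |
| $L^p$ | Theorem 4.1 | $\mathcal O(N_1^d)$ | $2$ | $N_2+2$ | $\mathcal O(\omega+N_12^{-N_2})$ |
| | [1], Main Result 4 | $\mathcal O(N_1^d)$ | $N_2+d$ | $\mathcal O(N_2+\log N_1)$ | $\mathcal O(\omega+N_1^d2^{-N_2})$ |

*Table 1. Comparison with the theorems of [1]. Here $\omega=\omega_r(f,N_1^{-1})_p$.*

## 2. Notation and Definition

The following notation is used throughout.

- We write $\sigma(t)=\max\{t,0\}$, $s=\lceil\log_2d\rceil$ and $D_N=(e(N+d)/d)^d$. For a multi-index, $|\boldsymbol j|=j_1+\dots+j_d$. The constant $C$ may change from line to line, but never depends on $N$ or $n$.
- $\mathcal P_n$ is the space of real polynomials on $\mathbb R^d$ of total degree less than $n$. Its dimension is $\binom{n-1+d}{d}\le D_n$.
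- $\mathcal T_n$ is the space of real $2$-periodic trigonometric polynomials of degree less than $n$ in each variable. Its dimension is $(2n-1)^d$.
- $\gamma_d$ is the standard Gaussian measure, and $\Xi_{\boldsymbol\nu}(\boldsymbol x)=\prod_j\Xi_{\nu_j}(x_j)$ is the orthonormal Hermite basis of $L^2(\gamma_d)$. It satisfies
$$e^{wx-w^2/2}=\sum_{k\ge0}\Xi_k(x)\frac{w^k}{\sqrt{k!}},\qquad \Xi_k'=\sqrt k\,\Xi_{k-1}.\tag{1}$$
- Functions in $L^p([-1,1]^d)$ are extended periodically. The modulus of smoothness is $\omega_r(f,t)_p=\sup_{i,\,0<h\le t}\|\Delta^r_{i,h}f\|_p$, where $\Delta_{i,h}f=f(\cdot+h\boldsymbol e_i)-f$.

**Definition 2.1 (3D networks [1, 8]).** The class $\mathcal N_{W,K,H}$ consists of the functions computed with at most $K$ hidden layers, each having at most $H$ floors of at most $W$ neurons. A neuron applies $\sigma$ to an affine function of the preceding layer and of the lower floors of its own layer. The output is an affine function of the last layer. Affine functions need no neurons and belong to every class.

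Thus $K$ counts hidden layers, as in the constructions of [1].

**Definition 2.2 (Reflective spaces).** A linear space of real functions on $\mathbb R^d$ is *reflective* if it is invariant under $x_i\mapsto 2c-x_i$ for every $i$ and every $c\in\mathbb R$.

Both $\mathcal P_n$ and $\mathcal T_n$ are reflective. Translations and dilations preserve this property.

**Definition 2.3 (Dyadic interpolant).** Cut $[0,1]^d$ into $d!$ simplices according to the order of the coordinates, and reflect them repeatedly in the hyperplanes $x_i=c$, $c\in\mathbb Z$. This gives the Union Jack triangulation of $\mathbb R^d$ [13]. Let $Ig$ be the function that is affine on each simplex and equals $g$ on $\mathbb Z^d$. For an axis-parallel cube $Q$ and an integer $L\ge0$, we define $I_L$ on $Q$ by rescaling $Q$ to $[0,2^L]^d$ and applying $I$. Its mesh size is $h=2^{-L}\operatorname{side}(Q)$.

By construction, $I$ commutes with reflection in each hyperplane $x_i=c\in\mathbb Z$. Moreover, $I_Lg(\boldsymbol x)=\mathbb E\,g(\boldsymbol X)$, where $\boldsymbol X$ is a vertex of the simplex containing $\boldsymbol x$, drawn with the barycentric weights. Since $\mathbb E\boldsymbol X=\boldsymbol x$ and $\operatorname{Var}X_i\le h^2/4$, this and Taylor's formula give, on $Q$,
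$$\|I_Lg\|_\infty\le\|g\|_\infty,\qquad \|g-I_Lg\|_\infty\le\frac{h^2}{8}\sum_{i,k}\|\partial_i\partial_kg\|_\infty.\tag{2}$$

## 3. Approximation of Analytic Functions

Section 3.1 contains the network construction. Section 3.2 applies it to truncated power and Chebyshev series, and Section 3.3 to truncated Hermite series.

### 3.1. Approximation to Algebraic and Trigonometric Polynomials

Folding a cube onto one of its corners changes a function of definite parity only by a sign. The first layer folds $L$ times, and the second restores the signs.

**Lemma 3.1.** *Let $V$ be a reflective space of dimension $m$. For every $P\in V$, every cube $Q$ and every $L\ge0$, some network in $\mathcal N_{2m+2^{d+1},\,2,\,L+s}$ equals $I_LP$ on $Q$.*

*Proof.* Rescale so that $Q=[0,2^L]^d$. If $L+s=0$, then $IP$ is affine on $Q$, so assume $L+s\ge1$. Call a quantity *available* if it is an affine function of the input and the neurons built so far. Two neurons compute
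$$a\boxplus b:=\sigma(a+b)-\sigma(a-b)-b=\operatorname{sign}(ab)\min\{|a|,|b|\},$$
which is the min-sum operation of coding theory. Iterating it over a nonempty set $S\subseteq\{1,\dots,d\}$ gives
$$[\boldsymbol t]_S:=\min_{i\in S}|t_i|\cdot\prod_{i\in S}\operatorname{sign}t_i.$$

*First layer: folding.* Put $\boldsymbol u^L=\boldsymbol x$. For $\ell=L,\dots,1$, define
$$t_i^\ell=2^{\ell-1}-u_i^\ell,\qquad u_i^{\ell-1}=u_i^\ell-2\sigma(-t_i^\ell)=2^{\ell-1}-|t_i^\ell|,$$
and put $\boldsymbol t^0=\boldsymbol u^0$. Then $\boldsymbol u^\ell\in[0,2^\ell]^d$. Using $d$ neurons per floor, $\boldsymbol t^\ell$ is available after $L-\ell$ floors.

For $0\le\ell\le L$ and $|S|\ge2$, compute $[\boldsymbol t^\ell]_S$ from the two halves of $S$ on floor $L-\ell+\lceil\log_2|S|\rceil$. Also copy $\boldsymbol x=\sigma(\boldsymbol x)$ on the first floor. This layer has at most $L+s$ floors, each with at most $2d+2(2^d-d-1)<2^{d+1}$ neurons.

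*Second layer: unfolding.* We claim that, after $\ell$ floors of width $2m$, the value $Ig(\boldsymbol u^\ell)$ is available for every $g\in V$.

Consider $\ell=0$. The functions $1$ and $\min_{i\in S}x_i$ are affine on each simplex of $[0,1]^d$. On $\{0,1\}^d$ they equal the multilinear monomials, so they span all vertex data. Hence $Ig(\boldsymbol u^0)$ is an affine function of the quantities $[\boldsymbol t^0]_S$.

Now let $\ell\ge1$. The reflections in the hyperplanes $x_i=2^{\ell-1}$ are commuting involutions of $V$. So $V$ has a basis whose members are even or odd under each of them, and it suffices to treat these $m$ functions. Let $g$ be one of them, odd exactly for $i\in S$. Then $Ig$ has the same parities.

If $S=\emptyset$, then $Ig(\boldsymbol u^\ell)=Ig(\boldsymbol u^{\ell-1})$ is already available. Otherwise, for each $i\in S$, the function $Ig$ vanishes on the hyperplane $x_i=2^{\ell-1}$, which is at distance $|t_i^\ell|$ from $\boldsymbol u^{\ell-1}$. If $M>0$ is a Lipschitz constant of $Ig$ on $Q$, it follows that $|Ig(\boldsymbol u^{\ell-1})|\le M\,|[\boldsymbol t^\ell]_S|$. Therefore
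$$Ig(\boldsymbol u^\ell)=Ig(\boldsymbol u^{\ell-1})\prod_{i\in S}\operatorname{sign}t_i^\ell=Ig(\boldsymbol u^{\ell-1})\boxplus\big(M[\boldsymbol t^\ell]_S\big).$$
This costs two neurons per basis function and proves the claim.

At $\ell=L$, the value $IP(\boldsymbol x)$ is available. The part $y$ of it that comes from the first layer is passed to the output as $\sigma(y)-\sigma(-y)$, using two more neurons. ∎

### 3.2. Approximation of Analytic Functions on the Cube

**Theorem 3.2 (Main Result 1).** *Let $0<\delta<1$, and let $f=\sum_{\boldsymbol j}a_{\boldsymbol j}\boldsymbol x^{\boldsymbol j}$ with $\sum_{\boldsymbol j}|a_{\boldsymbol j}|\le1$. For $N\ge1$, put*
$$H=\Big\lceil\tfrac12\log_2\frac{ND_N}{24(1-\delta)^N}\Big\rceil.$$
*Then some $\Phi\in\mathcal N_{4D_N,\,\min\{2,N-1\},\,H}$ satisfies $|f-\Phi|\le2(1-\delta)^N$ on $[0,1-\delta]^d$.*

**Theorem 3.3 (Main Result 2).** *Let $\rho>1$, and let $f:[0,1]^d\to\mathbb R$ extend holomorphically to a neighborhood of*
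$$E_{d,\rho}=\Big\{\boldsymbol z\in\mathbb C^d:\ \Big|\sum_iz_i^2\Big|+\Big|\sum_iz_i^2-d\Big|\le d+2\sinh^2(\ln\rho)\Big\}.$$
*For $N\ge1$, put $H=\lceil N\log_2\rho/(2\sqrt d)\rceil$. Then some $\Phi\in\mathcal N_{4D_N,\,\min\{2,N-1\},\,H}$ satisfies $|f-\Phi|\le C\rho^{-N/\sqrt d}$ on $[0,1]^d$.*

In both cases, [1] allows width $\lceil d+1+6D_N\rceil$ and depth $N-1$. The height in Theorem 3.2 is that of [1] with the sign of $N\log_2(1-\delta)$ reversed. This is necessary, since the printed height tends to $-\infty$.

The height in Theorem 3.3 is at most that of [1], and the condition $\rho>2^{\sqrt d}$ is not needed. The region $E_{d,\rho}$ is Trefethen's [14]. It is printed in [1] with the norm of $\boldsymbol z$ in place of $\sum_iz_i^2$, and the proof covers that reading too. The two truncations below follow [3] and [14].

*Proof of Theorem 3.2.* Put $q=1-\delta$, $Q=[0,q]^d$ and $P=\sum_{|\boldsymbol j|<N}a_{\boldsymbol j}\boldsymbol x^{\boldsymbol j}$. Each omitted monomial is at most $q^N$ on $Q$. If $N\le2$, then $P$ is affine and we take $\Phi=P$.

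Let $N\ge3$ and $L=H-s$. We have $D_N\ge\frac32N4^s$. This is clear for $d=1$, and for $d\ge2$ it follows from $e^d\ge4^s$ and $(1+N/d)^d\ge(1+N/2)^2\ge2N$. Hence $4^L\ge N^2q^{-N}/16>1/4$, and in particular $L\ge0$.

Take $\Phi=I_LP$, which has the required size by Lemma 3.1 with $V=\mathcal P_N$. By Eq. (2), each retained monomial is interpolated with error at most $4^{-L}N^2/8\le2q^N$. So every term of the series contributes at most $2q^N|a_{\boldsymbol j}|$ to $|f-\Phi|$. ∎

*Proof of Theorem 3.3.* Put $a=\ln\rho/\sqrt d$, and let $z_i=\cos\theta_i$ with $|\operatorname{Im}\theta_i|\le a$. Then
$$|z_i^2|+|z_i^2-1|=1+2\sinh^2(\operatorname{Im}\theta_i),\qquad d\sinh^2a\le\sinh^2(\ln\rho),$$
so $\boldsymbol z\in E_{d,\rho}$. The region printed in [1] is the ball of radius $d+\sinh^2(\ln\rho)$, and it also contains $\boldsymbol z$, since $|z_i|^2\le1+\sinh^2a$.

By periodicity and compactness, $f(\cos\theta_1,\dots,\cos\theta_d)$ is therefore holomorphic and bounded for $|\operatorname{Im}\theta_i|\le a'$, with some $a'>a$. It is even in each variable, and shifting contours bounds its cosine coefficients by $Ce^{-a'|\boldsymbol j|}$. Keeping the terms with $|\boldsymbol j|<N$ and taking real parts gives $P\in\mathcal P_N$ with $|f-P|\le Ce^{-aN}$ on $[0,1]^d$.

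For large $N$, take $\Phi=I_LP$ with $L=H-s$. Lemma 3.1 gives the size, and Eq. (2) gives
$$\|f-\Phi\|_\infty\le\|f-I_Lf\|_\infty+\|I_L(f-P)\|_\infty\le C4^{-H}+Ce^{-aN}\le C\rho^{-N/\sqrt d}.$$
For the finitely many remaining $N$, take $\Phi=0$ and enlarge $C$. ∎

**Remark.** The introduction of [1] announces these two results with width $\mathcal O(N^{d-1})$ and with depth and height $\mathcal O(N)$. This form also follows. Give each of the $L=\mathcal O(N)$ unfolding steps its own layer, and copy forward the $\mathcal O(N)$ outputs of the first layer and the $m$ current values. Each new layer has $\mathcal O(N^d)$ neurons, which we distribute over $N$ floors.

### 3.3. Approximation of Analytic Functions on $L^2(\mathbb R^d,\gamma_d)$

**Theorem 3.4 (Main Result 3).** *Let $A,\beta>0$. Suppose that $f:\mathbb R^d\to\mathbb R$ extends holomorphically to a neighborhood of the strip $\max_j|y_j|\le\beta$, and that on this strip*
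$$|f(\boldsymbol x+\mathrm i\boldsymbol y)|\le A\prod_j\exp\big(x_j^2/4-\beta|x_j|/2\big).\tag{3}$$
*Then for every $B>0$ there is a constant $C$ such that, for all $N\ge1$, some $\Phi\in\mathcal N_{N^d,\,2,\,CN}$ satisfies $\|f-\Phi\|_{L^2(\gamma_d)}\le Ce^{-B\sqrt N}$.*

In [1], $f$ is holomorphic for $|y_j|<\tau_j$, and Eq. (3) is assumed for every $0\le\boldsymbol\beta<\boldsymbol\tau$ with $(\beta_j^2/2-y_j^2/4)^{1/2}$ in place of $\beta/2$. Taking all $\beta_j$ equal to one $\beta<\min_j\tau_j$ gives our hypothesis. The height allowed in [1] has order $N\log N$, so our network meets its size bounds for large $N$. The other $N$ are covered by $\Phi=0$ and a larger constant.

We first estimate the Hermite partial sums. Root-exponential convergence goes back to Hille [15]; see also [5]. We obtain it from Cauchy's estimate for the Bargmann transform, a method used for another function class in [16].

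**Lemma 3.5.** *Let $f$ be as in Theorem 3.4, let $c_{\boldsymbol\nu}=\langle f,\Xi_{\boldsymbol\nu}\rangle$, and put $P_n=\sum_{|\boldsymbol\nu|<n}c_{\boldsymbol\nu}\Xi_{\boldsymbol\nu}$. There are $C,a>0$ such that, for all $n\ge1$:*

*(i) $\|f-P_n\|_{L^2(\gamma_d)}\le Ce^{-\beta\sqrt n/2}$;*

*(ii) $P_n$ and its second partial derivatives are bounded in absolute value by $e^{an+\|\boldsymbol x\|_2^2/8}$.*

*Proof.* Eq. (3) gives $f\in L^2(\gamma_d)$. By Eq. (1), for $\boldsymbol w\in\mathbb C^d$,
$$G(\boldsymbol w):=\sum_{\boldsymbol\nu}c_{\boldsymbol\nu}\frac{\boldsymbol w^{\boldsymbol\nu}}{\sqrt{\boldsymbol\nu!}}=(2\pi)^{-d/2}\int_{\mathbb R^d}f(\boldsymbol x)\prod_je^{-(x_j-w_j)^2/2}\,d\boldsymbol x.$$
In each variable, write $w=u+\mathrm iv$ and move the contour to $x\pm\mathrm i\beta$, with the sign of $v$. The Gaussian decay of the integrand permits this. With $x=2u+\xi$, the exponent contributed by this variable is
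$$\frac{x^2}4-\frac{\beta|x|}2-\frac{(x-u)^2}2+\frac{(|v|-\beta)^2}2\le\frac{|w|^2}2-\beta|w|+\Big(\frac{\beta^2+\beta|\xi|}2-\frac{\xi^2}4\Big).$$
Integrating in $\xi$ gives $|G(\boldsymbol w)|\le C\prod_je^{|w_j|^2/2-\beta|w_j|}$. Cauchy's estimate on $|w_j|=\sqrt{\nu_j}$ and Stirling's formula now yield
$$|c_{\boldsymbol\nu}|\le C\prod_j(1+\nu_j)^{1/4}e^{-\beta\sqrt{\nu_j}}.$$
Since $\sum_j\sqrt{\nu_j}\ge\sqrt{|\boldsymbol\nu|}$, the series $\sum_{\boldsymbol\nu}|c_{\boldsymbol\nu}|e^{\beta\sqrt{|\boldsymbol\nu|}/2}$ converges. This proves (i).

Cauchy's estimate on $|w|=\sqrt k$ in Eq. (1) gives $|\Xi_k(x)|\le e^{\sqrt k|x|+k/2}\le e^{3k+x^2/8}$. Since $P_n$ has at most $n^d$ terms with bounded coefficients, and $\Xi_k'=\sqrt k\,\Xi_{k-1}$, we obtain (ii). ∎

*Proof of Theorem 3.4.* Put $n=\lceil(2B/\beta)^2\rceil N$, so that $\|f-P_n\|_{L^2(\gamma_d)}\le Ce^{-B\sqrt N}$. Let $R=4\sqrt{(a+1)n}$, and let $\chi$ be the projection onto $Q=[-R,R]^d$. Its coordinates $\sigma(x_i+R)-\sigma(x_i-R)-R$ cost one extra floor at the bottom of the first layer. Take $\Phi=(I_LP_n)\circ\chi$.

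By Lemma 3.5(ii), the second derivatives of $P_n$ on $Q$ are at most $e^{Cn}$. So Eq. (2) gives $|P_n\circ\chi-\Phi|\le e^{-n}$ for some $L=\mathcal O(n)$. Since $\|\chi(\boldsymbol x)\|_2\le\|\boldsymbol x\|_2$, Lemma 3.5(ii) also gives
$$\|P_n-P_n\circ\chi\|_{L^2(\gamma_d)}^2\le4e^{2an}\int_{\|\boldsymbol x\|_2>R}e^{\|\boldsymbol x\|_2^2/4}d\gamma_d\le4e^{2an-R^2/8}\int e^{3\|\boldsymbol x\|_2^2/8}d\gamma_d=2^{d+2}e^{-2n}.$$
The three errors add up to at most $Ce^{-B\sqrt N}$. By Lemma 3.1, $\Phi$ has depth two, width $\mathcal O(N^d)$ and height $\mathcal O(N)$. Splitting each floor into a bounded number of floors reduces the width to $N^d$. ∎

## 4. Approximation of $L^p$ Functions

We now apply Lemma 3.1 to trigonometric polynomials.

**Theorem 4.1 (Main Result 4).** *Let $1\le p\le\infty$, $f\in L^p([-1,1]^d)$ and $r,N_1,N_2\in\mathbb N^+$. Then some $\Phi\in\mathcal N_{4(2N_1)^d,\,2,\,N_2+2}$ satisfies*
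$$\|f-\Phi\|_p\le B_r(1+r+\dots+r^{d-1})\,\omega_r(f,N_1^{-1})_p+2\pi d^2N_12^{-N_2}\|f\|_p,$$
*where $B_r$ depends only on $r$.*

The statement in [1] allows width $(4+d)(2N_1)^d$, depth $N_2+d$ and a height of at least $N_2+2$. Its error bound is
$$r^dB_r\,\omega_r(f,N_1^{-1})_p+\tfrac{3d}2(4C_rN_1)^d2^{-N_2}\|f\|_p.\tag{4}$$
For $r\ge2$, Theorem 4.1 implies this bound with $C_r=2$. For $r=1$, it does so with $d$ in place of $r^d=1$. The remark after the proof shows that the factor $1$ is false in that case.

The next lemma is the Jackson–Stechkin argument [17, Chapter 7]. We use Richardson extrapolation with widely spaced nodes to keep the operator norm at most $r$.

**Lemma 4.2.** *For every $n\ge1$, there is $P\in\mathcal T_n$ with*
$$\|f-P\|_p\le B_r'(1+r+\dots+r^{d-1})\,\omega_r(f,n^{-1})_p,$$
*where $B_r'$ depends only on $r$.*

*Proof.* For an integer $M\ge2$ and $1\le j\le r$, put $c_j=\prod_{k\le r,\,k\ne j}(1-M^{j-k})^{-1}$. These are Lagrange weights: $\sum_jc_jg(M^j)=g(0)$ for all polynomials $g$ of degree less than $r$. As $M\to\infty$, they tend to $(1,0,\dots,0)$, and $c_1=1$ if $r=1$. Fix $M=M(r)$ with $\sum_j|c_j|\le r$.

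Taking falling factorials for $g$ shows that $1-\sum_jc_jz^{M^j}=(z-1)^rU(z)$ for a polynomial $U$. Substituting the shift by $t\boldsymbol e_i$ for $z$ gives
$$\Big\|f-\sum_jc_jf(\cdot+M^jt\boldsymbol e_i)\Big\|_p\le\|U\|_1\,\omega_r(f,|t|)_p,\tag{5}$$
where $\|U\|_1$ is the sum of the absolute values of the coefficients.

Let $\kappa$ be the probability density proportional to $|\widehat\psi|^2$, for a fixed nonzero $\psi\in C_c^\infty(-1,1)$. All its moments are finite, and $\int e^{\mathrm i\xi t}\kappa(t)\,dt=0$ for $|\xi|\ge2$. Define
$$T_if=\sum_jc_j\int_{\mathbb R}f(\cdot+M^jt\boldsymbol e_i/n)\,\kappa(t)\,dt.$$
This Fourier multiplier has norm at most $r$ on $L^p$, and it annihilates $e^{\mathrm i\pi\boldsymbol k\cdot\boldsymbol x}$ when $|k_i|\ge n$. Hence $P=T_1\cdots T_df\in\mathcal T_n$. Eq. (5) and the standard inequality $\omega_r(f,\lambda t)_p\le(1+\lambda)^r\omega_r(f,t)_p$ give
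$$\|f-T_if\|_p\le B_r'\,\omega_r(f,n^{-1})_p,\qquad B_r'=\|U\|_1\int(1+|t|)^r\kappa(t)\,dt.$$
The lemma follows from $f-P=\sum_iT_1\cdots T_{i-1}(f-T_if)$. ∎

*Proof of Theorem 4.1.* Put $\eta=\pi d^2N_12^{-N_2}$. If $\eta\ge1/2$, take $\Phi=0$. Otherwise $L=N_2+2-s$ is positive, and the mesh size on $[-1,1]^d$ is $h=2^{1-L}\le d\,2^{-N_2}$. Take $P\in\mathcal T_{N_1}$ from Lemma 4.2 and $\Phi=I_LP$. Lemma 3.1 gives the required size.

The value $\Phi(\boldsymbol x)$ is an average of values of $P$ at points within $h$ of $\boldsymbol x$ in each coordinate. Taylor's series therefore gives
$$|\Phi-P|\le\sum_{\boldsymbol\alpha\ne0}\frac{h^{|\boldsymbol\alpha|}}{\boldsymbol\alpha!}|\partial^{\boldsymbol\alpha}P|.$$
Bernstein's inequality [17, Chapter 4] states that $\|\partial_ig\|_p\le\pi N_1\|g\|_p$ for $g\in\mathcal T_{N_1}$. Hence
$$\|\Phi-P\|_p\le(e^{\pi dN_1h}-1)\|P\|_p\le2\eta\|P\|_p\le2\eta\|f\|_p+\|f-P\|_p.$$
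Thus $\|f-\Phi\|_p\le2\|f-P\|_p+2\eta\|f\|_p$, which is the theorem with $B_r=2B_r'$. ∎

**Remark.** For $r=1$, the bound (4) cannot hold for the networks of [1] with $B_1$ and $C_1$ independent of $d$. Suppose it did. Take $p=\infty$, $N_1=1$ and $N_2=\mathcal O(d)$ so large that the second term is at most $\|f\|_\infty/4$.

Put $\lambda=4B_1$, and let $X$ be a maximal $2\lambda$-separated subset of $\mathbb R^d/2\mathbb Z^d$ in the $\ell^1$ metric. Comparing volumes gives $|X|\ge d!/(2\lambda)^d$. For any choice of signs, the function
$$f=\sum_{\boldsymbol a\in X}\pm\,\sigma\big(1-\operatorname{dist}(\cdot,\boldsymbol a)/\lambda\big)$$
has $\|f\|_\infty=1$ and $\omega_1(f,1)_\infty\le1/\lambda$. It would be approximated within $1/2$, so one architecture with $e^{\mathcal O(d)}$ weights would shatter $X$. This is impossible for large $d$, because the VC-dimension of a ReLU architecture is polynomially bounded in its number of weights [18].

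## 5. Conclusion

We have obtained the four main results of [1], with two necessary corrections, from one exact representation. Reflection invariance lets a 3D ReLU NN compute a dyadic interpolant by folding the input in one layer and restoring signs in a second. The error analysis then reduces to classical estimates for polynomial approximation and linear interpolation. The same lemma applies to any other finite-dimensional reflective space.

## References

[1] Z. Li, F.-L. Fan, T. Zeng, Efficient approximation to analytic and $L^p$ functions by height-augmented ReLU networks, arXiv:2603.11128 (2026).

[2] D. Yarotsky, Error bounds for approximations with deep ReLU networks, Neural Networks 94 (2017) 103–114.

[3] W. E, Q. Wang, Exponential convergence of the deep neural network approximation for analytic functions, Sci. China Math. 61 (2018) 1733–1740.

[4] A. Beknazaryan, Analytic function approximation by path-norm-regularized deep neural networks, Entropy 24 (2022) 1136.

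[5] C. Schwab, J. Zech, Deep learning in high dimension: neural network approximation of analytic functions in $L^2(\mathbb R^d,\gamma_d)$, arXiv:2111.07080 (2021).

[6] Y. Lai, D. Sun, Y. Wang, Approximation of analytic functions by ReLU neural networks with adjustable depth and width, arXiv:2607.10589 (2026).

[7] J. He, L. Li, J. Xu, ReLU deep neural networks from the hierarchical basis perspective, arXiv:2105.04156 (2021).

[8] F.-L. Fan, Z.-Y. Li, H. Xiong, T. Zeng, On expressivity of height in neural networks, arXiv:2305.07037.

[9] B. Després, M. Ancellin, A functional equation with polynomial solutions and application to neural networks, C. R. Math. 358 (2020) 1059–1072.

[10] D. Huybrechs, On the algorithmic construction of deep ReLU networks, arXiv:2506.19104 (2025).

[11] I. Daubechies, R. DeVore, N. Dym, et al., Neural network approximation of refinable functions, arXiv:2107.13191 (2021).

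[12] T. Gantumur, B. Bolorkhuu, Exact ReLU realization of binary affine refinement iterates via reflection folding and cone switching, arXiv:2609.11962 (2026).

[13] M. J. Todd, Union Jack triangulations, in: Fixed Points: Algorithms and Applications, Academic Press, 1977.

[14] L. N. Trefethen, Multivariate polynomial approximation in the hypercube, Proc. Amer. Math. Soc. 145 (2017) 4837–4844.

[15] E. Hille, Contributions to the theory of Hermitian series II. The representation problem, Trans. Amer. Math. Soc. 47 (1940) 80–94.

[16] M. K. Vemuri, Hermite expansions and Hardy's theorem, arXiv:0801.2234 (2008).

[17] R. A. DeVore, G. G. Lorentz, Constructive Approximation, Springer, 1993.

[18] P. L. Bartlett, N. Harvey, C. Liaw, A. Mehrabian, Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks, J. Mach. Learn. Res. 20 (63) (2019) 1–17.
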